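# Instability of the approximated gradient method for Elman networks just above the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximated gradient method (truncated backpropagation through time) is studied for a tanh Elman network with $P$ weights, trained on one sequence of $Q$ independent Gaussian inputs. The targets come without noise from a contractive teacher network with full-rank input weights and nonzero output weights. The hidden layer has a fixed size and the input dimension tends to infinity. Unless the teacher's feedback passes only through its output neuron, there is $\alpha_0>1$ such that, for $P<Q\le\alpha_0P$ and with probability tending to one, the sample determines the teacher but the method cannot learn it. Precisely, for all but finitely many constant learning rates and almost every initial value, either the weights are unbounded or the error does not tend to zero. This holds for arbitrarily weak feedback, and $\alpha_0$ can be arbitrarily large. If instead $Q/P$ has a finite positive limit other than 1, and the feedback is weak enough for that limit, then the method is monotone and convergent near the teacher for small learning rates.

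*Key words:* Elman network; Approximated gradient method; Truncated backpropagation; Instability; Random matrix

## 1 Introduction

An Elman network [4] feeds the output of its hidden layer back into that layer. It is often trained with an approximated gradient, which ignores the dependence of the previous hidden state on the weights. Truncated backpropagation through time [19] makes the same omission once every $L$ steps. A basic question is whether such a method can still learn from a finite sample.

Xu, Li and Wu [20] stated that the error decreases monotonically whenever the weights are bounded and the learning rate is small. Their remainder estimate (33), however, has a term of first order in the weight increment, and their descent inequality (36) does not follow from it. Later analyses bound the truncation bias [1,10,14] or let the truncation length grow [9]. Divergence is known in specially designed examples [18], and related linear identification schemes need a positive real condition [8]. These results do not say what happens at a fixed truncation length on a typical sample that the network can fit exactly. In that situation the bias vanishes at the solution, so one might expect the approximation to be harmless.

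We show that the outcome depends on the ratio of the sample length $Q$ to the number of weights $P$. We use Gaussian inputs of large dimension, a hidden layer of fixed size, and a nondegenerate contractive teacher whose feedback does not pass only through its output. If $Q$ is a little larger than $P$, then with high probability every weight vector of zero error is unstable. Consequently almost no bounded training sequence has error tending to zero. All weights are trained, and no linearized model replaces the network. For any fixed ratio other than 1 and sufficiently weak feedback, we recover the conclusions of [20] near the teacher.

The closest mathematical result that we know is due to Akemann, Byun and Kang [2]. For a product of two correlated complex Gaussian matrices, each with independent entries, they found an elliptic limiting spectrum, which contains the origin when the factors are nearly square. This suggests instability but does not apply here. Our two Jacobians have dependent rows and columns and are built from time shifts of the same inputs. Proposition 7 shows that this dependence can prevent instability altogether.

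Our proof compares volumes. By causality, the linearized method has asymptotically the same spectral moments as a positive semidefinite matrix. If it were stable, these moments would bound its determinant. The exact gradients span an exponentially larger volume than the approximated ones, and this violates the bound.

Sections 2 and 3 describe the network and the algorithm. The results are stated in Section 4, illustrated in Section 5 and summarized in Section 6. All proofs are in the Appendix.

## 2 Structure of the network

The network has $N$ input neurons, $M$ hidden neurons and one output neuron. Its weights are $W_1=(V_I,V_R)\in\mathbb R^{M\times(N+M)}$ and $w_0\in\mathbb R^M$. We collect them in $w\in\mathbb R^P$, where $P=M(N+M+1)$. Let $g=\tanh$, and let $G$ apply $g$ to each component. Starting from $y(0)=0$, the network computes

$$u(t)=\begin{pmatrix}x(t)\\ y(t-1)\end{pmatrix},\quad s(t)=W_1u(t),\quad y(t)=G(s(t)),\quad z(t)=g(w_0\cdot y(t)).\tag{1}$$

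The outputs do not change if we permute the hidden neurons or reverse their signs. The finitely many weight vectors obtained in this way are called the *copies* of $w$.

Write $D_t=\operatorname{diag}(g'(s_i(t)))$ and $h_t=g'(w_0\cdot y(t))$. The sensitivities $a_{tr}=\partial z(t)/\partial s(r)\in\mathbb R^M$ vanish for $r>t$, and

$$a_{tt}=b_t:=h_tD_tw_0,\qquad a_{tr}=D_rV_R^Ta_{t,r+1}\quad(r<t).\tag{2}$$

## 3 The learning algorithm

For a sample $\{x(t),O(t)\}_{t=1}^Q$, put $e_t=z(t)-O(t)$ and $E(w)=\frac12\sum_te_t^2$. Fix $L\ge1$ and divide time into the *segments* $\{1,\dots,L\},\{L+1,\dots,2L\},\dots$.

**Definition 1** Let $\tilde a_{tr}=a_{tr}$ if $r$ and $t$ lie in the same segment, and $\tilde a_{tr}=0$ otherwise. The approximated gradient $p(w)$ has the following components for $w_0$ and $W_1$:

$$p_0(w)=\sum_te_th_ty(t),\qquad p_1(w)=\sum_te_t\sum_r\tilde a_{tr}u(r)^T.\tag{3}$$

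With $a_{tr}$ in place of $\tilde a_{tr}$, this is $\nabla E$. The weights are updated by

$$w^{k+1}=w^k-\eta Bp(w^k),\qquad k=0,1,2,\dots\tag{4}$$

Here $\eta>0$, and $B$ is a nonrandom symmetric matrix with eigenvalues in $[1/\beta,\beta]$, where $\beta$ is independent of $N$. The method of [20] is the case $L=1$, $B=I$. A general $B$ allows, for instance, different learning rates in different layers.

## 4 Main results

We keep $M$ and $L$ fixed and let $N\to\infty$, with $Q$ depending on $N$. An event holds *with high probability* (w.h.p.) if its probability tends to 1. Matrix norms are spectral norms unless marked $\|\cdot\|_F$.

**Definition 2** A network is of *Jordan type* (cf. [6]) if $V_R=kw_0^T$ for some $k\in\mathbb R^M$. Its feedback then depends only on the net input of the output neuron.

**Assumption (A1)** The inputs $x(t)$ are independent standard Gaussian vectors in $\mathbb R^N$. The targets $O(t)$ are the outputs of (1) with teacher weights $w^*=(w_0^*,V_I^*,V_R^*)$.

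**Assumption (A2)** $V_I^*V_I^{*T}=UU^T$ for an invertible $M\times M$ matrix $U$, no component of $w_0^*$ vanishes, and $\gamma:=\|V_R^*\|<1$. The quantities $U$, $V_R^*$ and $w_0^*$ do not depend on $N$.

**Assumption (A3)** The teacher is not of Jordan type.

With $\Omega=\operatorname{diag}(w_0^*)$, $\mathbf 1=(1,\dots,1)^T$ and $\Pi=I-\mathbf 1\mathbf 1^T/M$, Assumption (A3) says that

$$\theta:=\|\Omega V_R^*\Omega^{-1}\Pi\|>0.\tag{5}$$

**Remark 3** For $M\ge2$, Assumption (A3) holds for almost every $V_R^*$, and for every $V_R^*$ of rank at least two, however small its norm.

Our main result is the following.

**Theorem 4** *Suppose that (A1)–(A3) hold. There is $\alpha_0>1$, depending only on $L,U,V_R^*,w_0^*$, such that for $P<Q\le\alpha_0P$ the following statements hold with high probability.*

*(a) The zeros of $E$ are exactly the copies of $w^*$.*

*(b) At each copy $\bar w$, the matrix $N^{-1}Bp'(\bar w)$ has at least $cN$ eigenvalues with real part at most $-c$. Here $c>0$ is independent of $N$.*

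*(c) For all but finitely many $\eta>0$ and Lebesgue almost every $w^0\in\mathbb R^P$, either $\{w^k\}$ is unbounded or $\limsup_{k}E(w^k)>0$.*

*(d) For each such $\eta$ there is $\delta>0$ such that $\sup_kE(w^k)\ge\delta$ for almost every $w^0$ near $w^*$. In particular, the error is not monotone for almost every $w^0$ close enough to $w^*$.*

*Moreover, for $L=1$ one can take $\alpha_0\ge c_*\log\theta$, where $c_*>0$ depends only on $M$, $U$ and an upper bound for $\|w_0^*\|$.*

**Remark 5** The failure is caused by the approximation. By (a), $w^*$ is an isolated zero of the analytic function $E\ge0$, so it is an isolated critical point by the Łojasiewicz inequality. The exact gradient method with small $\eta$ therefore converges to $w^*$ from all nearby initial values. Theorem 4 also covers Gaussian inputs with covariance $\Sigma$, provided that $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ stay bounded and $V_I^*\Sigma V_I^{*T}=UU^T$. Indeed, whitening the inputs only changes $B$.

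The next theorem shows that, for given $U$ and $w_0^*$, the ratio 1 is the only fixed ratio at which arbitrarily weak feedback destroys local convergence.

**Theorem 6** *Suppose that (A1) and (A2) hold, that $B=I$, and that $Q/P\to\alpha\in(0,\infty)$ with $\alpha\ne1$. There is $\gamma_0>0$, depending only on $\alpha,U,w_0^*$, such that the following holds with high probability if $\gamma\le\gamma_0$. There are $c,\eta_0>0$ and a neighborhood of $w^*$, all depending on the sample, such that for $\eta\le\eta_0$ and $w^0$ in this neighborhood:*

*(a) $E(w^{k+1})\le(1-c\eta)E(w^k)$ for all $k$;*

*(b) $p(w^k)\to0$, and $w^k$ converges to a zero of $E$, which is $w^*$ if $\alpha>1$.*

Theorem 4(b) remains true, with the same proof, when $w_0$ is held fixed. In that setting Assumption (A3) cannot be dropped.

**Proposition 7** *Let the targets come from a teacher of Jordan type with $\|V_R^*\|<g'(\|w_0^*\|_1)$. Let $L=1$ and train only $W_1$, keeping $w_0=w_0^*$. Then, for every input sequence, $Bp'(w^*)$ has no eigenvalue with negative real part.*

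## 5 An example

Take $M=2$, $L=1$, $B=I$, $U=I$ and

$$V_R^*=\gamma\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad w_0^*=\begin{pmatrix}1\\ \omega\end{pmatrix},\qquad 0<\gamma<1,\quad 0<\omega\le1 .$$

Then $P=2N+6$ and $\theta=\gamma\sqrt{(\omega^2+\omega^{-2})/2}$.

First let $\omega=1$, and choose $\gamma$ so small that Theorem 6 applies with $\alpha=1/2$ and with $\alpha=2$. Table 1 lists what the theorems give, with high probability, for three initial portions of one input sequence. Adding correct data first destroys convergence to zero error and later restores it.

Table 1

| Sample length | Behavior for small learning rates |
|---|---|
| $Q=N$ | The error decreases to zero from all initial values near $w^*$ |
| $Q=2N+7$ | Almost no initial value gives bounded weights and error tending to zero |
| $Q=4N$ | The error decreases to zero from all initial values near $w^*$ |

Next keep $\gamma$ fixed and let $\omega\to0$, so that $\theta\to\infty$. For any prescribed $\alpha$, a small enough $\omega$ makes the method fail throughout $P<Q\le\alpha P$. Thus no fixed number of samples per weight suffices for all teachers, even with two hidden neurons and weak feedback.

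## 6 Conclusion

Under (A1)–(A3), the approximated gradient method fails on typical noiseless samples in a range of lengths just above the number of weights. Neither a smaller learning rate nor a fixed preconditioner removes this range, and it is present for every fixed segment length. For ratios $Q/P$ away from 1 and sufficiently weak feedback, the method is locally monotone and convergent.

We have not determined the best $\alpha_0$, or the behavior of a fixed teacher when $Q$ is slightly below $P$. We do not exclude that the error tends to zero along unbounded weight sequences. Overlapping truncation windows and non-Gaussian inputs are not treated.

## Appendix

The letters $C,c$ denote positive constants independent of $N$, which may change from line to line. The constants $C_*,c_*$ depend only on $M$, $U$ and an upper bound for $\|w_0^*\|$. A term $o(1)$ tends to zero in probability. We always have $Q\le CN$. Network quantities are evaluated at $w^*$, and we drop the stars on its components.

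A rotation of the input space replaces $B$ by an orthogonally similar matrix, so we may assume $V_I=(U,0)$. Put $n=N-M$ and split $x(t)=(\xi(t),x'(t))\in\mathbb R^M\times\mathbb R^n$. The hidden states and sensitivities depend only on the $\xi(t)$. They are therefore independent of the $Q\times n$ Gaussian matrix $X$ with rows $x'(t)^T$.

Let $S_i$ and $\tilde S_i$ be the lower triangular $Q\times Q$ matrices with entries $(a_{tr})_i$ and $(\tilde a_{tr})_i$. Their norms are bounded, since $\|a_{tr}\|\le\gamma^{t-r}\|b_t\|$. After division by $\sqrt n$, the exact and approximated Jacobians of the outputs with respect to the $Mn$ weights that multiply $x'(t)$ are

$$J=n^{-1/2}(S_1X,\dots,S_MX),\qquad \tilde J=n^{-1/2}(\tilde S_1X,\dots,\tilde S_MX).\tag{6}$$

The remaining $m=2M^2+M$ weights give similarly scaled blocks $J_c,\tilde J_c$, which depend only on the $\xi(t)$. Since $e=0$ at $w^*$,

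$$p'(w^*)=n\,\tilde{\mathbf J}^T\mathbf J,\qquad \mathbf J=(J,J_c),\quad\tilde{\mathbf J}=(\tilde J,\tilde J_c).\tag{7}$$

We have $\|\mathbf J\|,\|\tilde{\mathbf J}\|\le C$ w.h.p., because $\|X\|\le C\sqrt n$ and $\sum_t\|\xi(t)\|^2\le Cn$ w.h.p.

The *past* at time $t$ means $x(1),\dots,x(t-1)$. By (2), the $t$-th rows of $J$ and $\tilde J$, written as columns, are

$$j_t=n^{-1/2}b_t\otimes x'(t)+R_tb_t,\qquad \tilde j_t=n^{-1/2}b_t\otimes x'(t)+\tilde R_tb_t,\tag{8}$$

where the matrices $R_t,\tilde R_t$ are determined by the past. Let $J_q$ and $X_q$ consist of the first $q$ rows of $J$ and $X$. For $\zeta>0$ put

$$\ell_q(\zeta)=\tfrac1n\log\det(\zeta I+J_q^TJ_q),$$

and define $\tilde\ell_q$ in the same way from $\tilde J$.

Two facts will be used repeatedly. First, the Carbery–Wright inequality [3] states that a nonzero real polynomial $f$ of degree at most two in a Gaussian vector of any dimension satisfies

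$$\mathbb P\big(|f|\le\epsilon(\mathbb Ef^2)^{1/2}\big)\le C\epsilon^{1/2},\tag{9}$$

with an absolute constant. Second, let $f_t\ge0$ be determined by $x(1),\dots,x(t)$, with $\mathbb E[f_t^2\mid\text{past}]\le\sigma^2$. For a nonrandom set $\mathcal I$ of times, Chebyshev's inequality for martingales gives

$$\tfrac1n\sum_{t\in\mathcal I}f_t\le\sigma|\mathcal I|/n+o(1).\tag{10}$$

Finally, write $d_t=\Omega^{-1}b_t=h_tD_t\mathbf 1$.

**Lemma 8** *For every unit vector $\nu\in\mathbb R^M$ and every real $M\times M$ matrix $Z$, both determined by the past,*

$$\mathbb P(|\nu\cdot d_t|\le\epsilon\mid\text{past})+\mathbb P(|1+d_t^TZd_t|\le\epsilon\mid\text{past})\le C_*\epsilon^{c_*}.$$

**Proof.** Given the past, $s(t)$ is Gaussian with covariance $UU^T$ and mean of norm at most $\sqrt M$. Hence $y=y(t)$ has a density on $(-1,1)^M$ bounded by $C_*$.

The components $g'(w_0\cdot y)(1-y_i^2)$ of $d_t$ are linearly independent analytic functions of $y\in\mathbb R^M$. So are their products $(d_t)_i(d_t)_j$, $i\le j$, together with the constant 1, because the products all vanish at $y=\mathbf 1$.

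Normalize the coefficients of a linear combination and let $w_0$ range over a closed ball. This gives a compact family of nonzero analytic functions. By compactness, near each point of $[-1,1]^M$ each member has a directional derivative of bounded order that is uniformly bounded away from zero. The one-dimensional sublevel set estimate then shows that the set where its modulus is at most $\epsilon$ has volume at most $C_*\epsilon^{c_*}$. Both functions in the statement have coefficient vectors of norm at least one. $\square$

Lemmas 9–11 do not use (A3). They are stated for $J$ and hold for $\tilde J$ with the same proofs. The first uses a division of the sphere in the manner of [13].

**Lemma 9** *For each $\delta>0$ there is $c>0$ such that, if $q\le(1-\delta)Mn$, then w.h.p. $J_qJ_q^T\succeq c\operatorname{diag}(\|b_t\|^2)_{t\le q}$.*

**Proof.** Divide row $t$ of $J_q$, and of the leading $q\times q$ block of $S_i$, by $\|b_t\|$. Call the results $\hat J$ and $\hat S_i$. For $v\in\mathbb R^q$, let $Z(v)$ be the $q\times M$ matrix with columns $\hat S_i^Tv$. Then $\|\hat J^Tv\|=n^{-1/2}\|X_q^TZ(v)\|_F$. The rows of $Z(v)$ satisfy

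$$Z_r=v_rb_r/\|b_r\|+D_rV_R^TZ_{r+1},\qquad Z_{q+1}=0.$$

For $\tilde J$ the last term is absent at the ends of segments. In either case $\|v\|/2\le\|Z(v)\|_F\le C\|v\|$, and $\|\hat J\|\le C$ w.h.p.

For a fixed unit vector $\nu$, the matrix $\hat S_\nu=\sum_i\nu_i\hat S_i$ is bounded and triangular, with diagonal entries $\nu\cdot b_t/\|b_t\|$. By Lemma 8 and (10), $|\det\hat S_\nu|\ge\exp(-Cn)$ w.h.p., with $C$ independent of $\nu$. So there is $\sigma>0$, independent of $\nu$, such that w.h.p. the right singular vectors of $\hat S_\nu^T$ with singular values below $\sigma$ span a space $\mathcal V_\nu$ of dimension at most $n/(4M)$.

Now condition on the $\xi(t)$. For $v\in\mathcal V_\nu$, the columns of $Z(v)$ lie in a fixed space of dimension at most $n/4$. On that space the Gaussian matrix $n^{-1/2}X_q^T$ has smallest singular value at least $1/3$ w.h.p. Thus $\|\hat J^Tv\|\ge\|v\|/6$ on $\mathcal V_\nu$.

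Apply this to every $\nu$ in a finite $\sigma_1$-net of the unit sphere of $\mathbb R^M$. Let $v$ be a unit vector for which the $M$-th singular value of $Z(v)$ is at most $\sigma_1$. Then $\|\hat S_\nu^Tv\|\le C\sigma_1$ for some $\nu$ in the net, so $v$ is within $C\sigma_1/\sigma$ of $\mathcal V_\nu$. For small $\sigma_1$ this gives $\|\hat J^Tv\|\ge1/12$.

For each of the other unit vectors, $\|X_q^TZ(v)\|_F^2$ is at least $\sigma_1^2$ times a chi-square variable with $Mn$ degrees of freedom. Hence $\mathbb P(\|\hat J^Tv\|\le2\epsilon)\le(C\epsilon)^{Mn}$. These vectors have an $(\epsilon/C)$-net of size at most $(C/\epsilon)^q$. A union bound with a small fixed $\epsilon$ gives $\|\hat J^Tv\|\ge\epsilon$ for all of them w.h.p. $\square$

**Lemma 10** *The square matrix $J_{Mn}$ is almost surely invertible. For each $\delta>0$ and each sufficiently small fixed $\zeta>0$, w.h.p.*

$$\tfrac2n\log|\det J_{Mn}|\ge\ell_{Mn}(\zeta)-\delta .$$

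**Proof.** Let $\Pi_t$ be the orthogonal projection onto the complement of $j_1,\dots,j_{t-1}$. Then $|\det J_{Mn}|=\prod_{t\le Mn}\|\Pi_tj_t\|$. Let $Z$ be the $M\times M$ matrix of normalized traces of the $n\times n$ blocks of $\Pi_t$. It is positive semidefinite and determined by the past, and it has an eigenvalue of at least $\pi_t=(Mn-t+1)/(Mn)$.

By (8), the mean of $\|\Pi_tj_t\|^2$ over $x'(t)$ is at least $b_t^TZb_t$. So (9) and Lemma 8 show that $\log^+(\pi_t/\|\Pi_tj_t\|^2)$ has bounded conditional second moment. In particular, $\Pi_tj_t\neq0$ almost surely.

Let $q=\lfloor(1-\delta_1)Mn\rfloor$, where $0<\delta_1<1/2$. By (10), w.h.p.

$$\tfrac2n\log|\det J_{Mn}|\ge\tfrac1n\log\det(J_qJ_q^T)-C\delta_1\log(1/\delta_1).$$

For $\zeta\le1$, Fischer's determinant inequality and Lemma 9 give w.h.p.

$$\ell_{Mn}(\zeta)\le C\delta_1+\tfrac1n\log\det(J_qJ_q^T)+\tfrac1n\sum_{t\le q}\log\Big(1+\frac{\zeta}{c\|b_t\|^2}\Big),$$

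where only $c$ depends on $\delta_1$. By Lemma 8, the conditional second moments of the last summands tend to zero uniformly as $\zeta\to0$. Choose first $\delta_1$ and then $\zeta$ small, and apply (10). $\square$

For a positive definite $M\times M$ matrix $H$, put $\Gamma(H)=\sum_{i,j}H_{ij}S_iS_j^T$, with the $S_i$ restricted to their leading $q\times q$ blocks. Define

$$F_q(H)=\zeta\operatorname{tr}H-\log\det H-M+\tfrac1n\log\det(I+\Gamma(H)),\tag{11}$$

and define $\tilde\Gamma,\tilde F_q$ from the $\tilde S_i$. The next lemma is a deterministic equivalent of the kind studied in [5], proved by the Gaussian method of [11].

**Lemma 11** *For fixed $\zeta>0$, we have $\ell_q(\zeta)=\min_{H\succ0}F_q(H)+o(1)$. Every minimizer lies in $\mathcal H=\{H:(\zeta+C)^{-1}I\preceq H\preceq\zeta^{-1}I\}$.*

**Proof.** Condition on the $\xi(t)$. Put $\Psi(Y)_{ij}=\frac1n\operatorname{tr}(S_i^TYS_j)$, so that

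$$\nabla F_q(H)=\zeta I-H^{-1}+\Psi\big((I+\Gamma(H))^{-1}\big).$$

The function $F_q$ is coercive, and this formula puts its critical points in $\mathcal H$.

Let $W=\begin{pmatrix}0&-J_q\\J_q^T&0\end{pmatrix}$ and $\mathcal G=(\operatorname{diag}(I,\zeta I)+W)^{-1}$. Then $\|\mathcal G\|\le\max(1,1/\zeta)$. The diagonal blocks of $\mathcal G$ are $Y=(I+J_qJ_q^T/\zeta)^{-1}$ and $R=(\zeta I+J_q^TJ_q)^{-1}$. Rotation invariance gives $\mathbb ER=H_\zeta\otimes I_n$ for some $H_\zeta$, and $H_\zeta\in\mathcal H$ by Jensen's inequality for the matrix inverse.

Let $W'$ be an independent copy of $W$, and let $\mathbb E'$ average over it. Gaussian integration by parts gives

$$\mathbb E[W\mathcal G]=-\mathbb E\big[\mathbb E'[W'\mathcal GW']\,\mathcal G\big].$$

The diagonal blocks of $\mathbb E'[W'\mathcal GW']$ are $-\Gamma(\hat H)$ and $-\Psi(Y)\otimes I_n$, where $\hat H$ is the matrix of normalized traces of the blocks of $R$. The off-diagonal blocks have norm $O(1/n)$, by the identity $\mathbb E[X_qZX_q]=Z^T$. The entries of $\hat H$ and $\Psi(Y)$ are $(C/n)$-Lipschitz functions of $X$ in the Frobenius norm, so their variances are $O(n^{-2})$. It follows that

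$$(I+\Gamma(H_\zeta))\,\mathbb EY=I+O(1/n),\qquad(\zeta I+\Psi(\mathbb EY))H_\zeta=I+O(1/n).$$

Hence $\nabla F_q(H_\zeta)=O(1/n)$, locally uniformly in $\zeta$.

Since $\|dH_\zeta/d\zeta\|\le\zeta^{-2}$, both $F_q(H_\zeta)$ and $\mathbb E\ell_q(\zeta)$ have $\zeta$-derivative $\operatorname{tr}H_\zeta+O(1/n)$. Both equal $M\log\zeta+O(1/\zeta)$ as $\zeta\to\infty$, uniformly in $n$. Their difference therefore tends to zero. Also, $\ell_q(\zeta)$ is $(C/n)$-Lipschitz in $X$, so it concentrates about its mean.

Finally, join $H_\zeta$ to a minimizer by a curve $H(\tau)=\sum_i\exp(\tau\lambda_i)v_iv_i^T$, $0\le\tau\le1$, obtained by simultaneous diagonalization. Its initial velocity is bounded. By the Cauchy–Binet formula, $\det(I+\Gamma(H(\tau)))$ is a positive combination of exponentials in $\tau$. Thus $F_q$ is convex along the curve, and $F_q(H_\zeta)\le\min F_q+O(1/n)$. $\square$

We can now prove that the exact gradients span the larger volume. From here until the proof to Theorem 6, we assume (A3).

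**Lemma 12** *There is $\kappa>0$ such that, for each fixed $\zeta\in(0,\min_iw_{0i}^2]$, w.h.p.*

$$\ell_{Mn}(\zeta)\ge\tilde\ell_{Mn}(\zeta)+\kappa.$$

*If $L=1$, one can take $\kappa\ge c_*\log\theta$ for $\theta\ge C_*$. In that case also, for $P<Q\le\alpha P$, w.h.p.*

$$\tilde\ell_Q(\zeta)\le\tilde\ell_{Mn}(\zeta)+C_*\alpha.\tag{12}$$

**Proof.** Take $q=Mn$ and omit this subscript. For $H\succ0$, let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Omega H\Omega$. Put $\chi=(1+\lambda_+)/\lambda_-\ge1$ and $\ell_0=\log\det\Omega^2$.

Introduce independent Gaussian variables $v_r\sim N(0,H)$ and $\varepsilon_t\sim N(0,1)$, and set

$$o_t=\sum_ra_{tr}\cdot v_r+\varepsilon_t,\qquad\tilde o_t=\sum_r\tilde a_{tr}\cdot v_r+\varepsilon_t .$$

These sequences have covariance matrices $I+\Gamma(H)$ and $I+\tilde\Gamma(H)$. The determinants are the products of the conditional variances $\sigma_t^2=\operatorname{Var}(o_t\mid o_r,\,r<t)$ and of their analogues $\tilde\sigma_t^2$.

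Further conditioning can only reduce a Gaussian variance. Revealing all $v_r,\varepsilon_r$ from earlier segments shows $\sigma_t^2\ge\tilde\sigma_t^2$. Revealing those with $r<t$ shows $\tilde\sigma_t^2\ge1+b_t^THb_t$, with equality when $t$ starts a segment. If $t>1$ starts a segment, reveal only the $\varepsilon_r$ with $r<t$, the $v_r$ with $r<t-1$, and $b_{t-1}\cdot v_{t-1}$. These determine the earlier $o_r$, so

$$\sigma_t^2\ge1+b_t^THb_t+\lambda_-\delta_t^2,\qquad\delta_t=\operatorname{dist}(\Omega^{-1}a_{t,t-1},\ \mathbb Rd_{t-1}).$$

Now $\Omega^{-1}a_{t,t-1}=D_{t-1}(\Omega V_R\Omega^{-1})^Td_t$, while $d_{t-1}$ is parallel to $D_{t-1}\mathbf 1$. By (5), there is a fixed unit vector $\nu$ such that

$$\delta_t\ge\theta\,|\nu\cdot d_t|\min_i(d_{t-1})_i.$$

Lemma 8 and (10), applied to indicators, show that w.h.p. $\delta_t\ge c_*\theta$ at the starts of at least half of the segments. Since $b_t^THb_t\le M\lambda_+$, we obtain, for all $H\succ0$,

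$$F(H)-\tilde F(H)\ge\frac M{3L}\log\Big(1+\frac{c_*\theta^2}{\chi}\Big).\tag{13}$$

To control $\chi$, fix $H$ and let $\nu$ be a top unit eigenvector of $\Omega H\Omega$. Then

$$1+b_t^THb_t\ge(1+\lambda_+)\min\{1,(\nu\cdot d_t)^2\}.$$

Lemma 8 and (10) give w.h.p.

$$\tilde F(H)\ge\ell_0-\log\det(\Omega H\Omega)+M\log(1+\lambda_+)-C_*\ge\ell_0+\log\chi-C_*.\tag{14}$$

The functions involved are uniformly Lipschitz on the compact set $\mathcal H$. By a finite net, (14) holds w.h.p. on all of $\mathcal H$, after adding 1 to $C_*$.

In the other direction, $\min\tilde F\le\tilde F(\Omega^{-2})\le\ell_0+C$, with $C$ independent of $\zeta$ in the stated range. For $L=1$ we may take $C=M\log(1+M)$. Evaluating (13) and (14) at a minimizer of $F$ yields

$$\min F-\min\tilde F\ge\inf_{\chi\ge1}\ \max\Big\{\log\chi-C-C_*,\ \frac M{3L}\log\Big(1+\frac{c_*\theta^2}\chi\Big)\Big\}=:2\kappa>0 .$$

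Lemma 11 now gives the first claim. For $L=1$, the cases $\chi\ge\theta$ and $\chi\le\theta$ give $\kappa\ge c_*\log\theta$ when $\theta\ge C_*$. Also for $L=1$,

$$\min\tilde F_Q\le\tilde F_Q(\Omega^{-2})\le\ell_0+(Q/n)\log(1+M).$$

Together with (14) and Lemma 11, this proves (12). $\square$

**Lemma 13** *There are $\alpha_0>1$ and $\zeta_0,\kappa_0>0$ such that, for $P<Q\le\alpha_0P$, w.h.p.*

$$\tfrac1n\log|\det(\tilde J^TJ)|\ge\tilde\ell_Q(\zeta_0)+\kappa_0.\tag{15}$$

*For $L=1$ one can take $\alpha_0\ge c_*\log\theta$.*

**Proof.** Put $A_t=\tilde J_t^TJ_t$. Both factors of $A_{Mn}$ are square. Lemma 10 with $\delta=\kappa/4$ and Lemma 12 give a $\zeta_0>0$ such that w.h.p.

$$\tfrac1n\log|\det A_{Mn}|\ge\tilde\ell_{Mn}(\zeta_0)+\kappa/4 .$$

For $t>Mn$ we have $\det A_t/\det A_{t-1}=1+j_t^TA_{t-1}^{-1}\tilde j_t$. By (8), this is a quadratic polynomial in $x'(t)$ with mean $1+d_t^TZd_t$, where $Z$ is determined by the past. By (9) and Lemma 8, it is almost surely nonzero, and the negative part of the logarithm of its modulus has conditional second moment at most $C_*$. For $Q\le\alpha P$, (10) therefore gives

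$$\tfrac1n\log|\det A_Q|\ge\tilde\ell_{Mn}(\zeta_0)+\kappa/4-C_*(\alpha-1)-o(1).\tag{16}$$

Adding the same rows to $\tilde J_{Mn}$ shows that, for $\alpha\le2$,

$$\tilde\ell_Q(\zeta_0)\le\tilde\ell_{Mn}(\zeta_0)+M(\alpha-1)\log(1+C/\zeta_0)+o(1).$$

So (15) holds when $\alpha-1$ is small. For $L=1$ and $\theta\ge C_*$, combine (16) with (12) instead to allow $\alpha=c_*\log\theta$. For $\theta<C_*$, the last claim is automatic after decreasing $c_*$. $\square$

Let $B_0$ be the principal block of $B$ that corresponds to the columns of $J$. Put

$$\mathbf A=B\tilde{\mathbf J}^T\mathbf J,\qquad A=B_0\tilde J^TJ,\qquad\tilde A=B_0\tilde J^T\tilde J.$$

For complex $\zeta$, write $\phi_A(\zeta)=\frac1n\log|\det(\zeta I+A)|$, and similarly for $\mathbf A$ and $\tilde A$. The nonzero eigenvalues of $\mathbf A$ and $A$ are those of $\mathbf K=\mathbf JB\tilde{\mathbf J}^T$ and $K=JB_0\tilde J^T$, respectively.

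**Lemma 14** *For each fixed $k\ge1$, we have $\frac1n(\operatorname{tr}\mathbf A^k-\operatorname{tr}\tilde A^k)=o(1)$.*

**Proof.** The matrix $\mathbf K-K$ has bounded rank, so we may replace $\mathbf A$ by $A$. Condition on the $\xi(t)$. Then $\frac1n\operatorname{tr}A^k$ is a sum of a bounded number of terms

$$n^{-k-1}\operatorname{tr}(B_1X^TT_1X\cdots B_kX^TT_kX),$$

where the $B_l$ are $n\times n$ blocks of $B_0$ and each $T_l$ has the form $\tilde S_i^TS_j$. Each term has variance $O(n^{-2})$ by the Gaussian Poincaré inequality.

Its expectation is given by Wick's formula as a sum over pairings of the $2k$ Gaussian factors; see [12]. A noncrossing pairing gives a product of $k+1$ traces of products of the $B_l$ or of the $T_l$, with no transposes. Every other pairing gives at most $k$ traces and contributes $O(1/n)$.

With respect to the segments, $\tilde S_i^TS_j$ is block lower triangular, with block diagonal part $\tilde S_i^T\tilde S_j$. The trace of a product of such matrices depends only on their diagonal blocks. Hence the noncrossing contributions are the same for $A$ and $\tilde A$. $\square$

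A perturbation of bounded rank can move every eigenvalue of a nonnormal matrix. The next lemma controls the effect of the remaining $m$ weights on the determinant.

**Lemma 15** *With respect to area measure, $\int_{|\zeta|\le1}(\phi_A-\phi_{\mathbf A})^+=o(1)$.*

**Proof.** We have

$$\frac{\det(\zeta I+\mathbf A)}{\det(\zeta I+A)}=\zeta^m\frac{\det(\zeta I+\mathbf K)}{\det(\zeta I+K)},$$

and the factor $\zeta^m$ contributes $O(1/n)$ to the integral.

Write $X=X_0/\tau$, where $\tau=\sqrt{Qn}/\|X\|_F$. The variable $\tau$ is independent of $X_0$ and of the $\xi(t)$. It has density at most $Cn$ and lies in $[1/2,2]$ w.h.p. Moreover,

$$K=\tau^{-2}K_0,\qquad\mathbf K=\tau^{-2}K_0+\tau^{-1}K_1+K_2,$$

where the $K_i$ do not depend on $\tau$, and $K_1,K_2$ have ranks at most $2m$ and $m$. At $\zeta=\zeta'/\tau^2$, for almost every $\zeta'$, the last ratio of determinants equals

$$\det\big(I+(\zeta'I+K_0)^{-1}(\tau K_1+\tau^2K_2)\big)=\prod_{i\le4m}(1-\mu_i\tau),$$

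with $\mu_i$ independent of $\tau$. The density bound gives, uniformly in $\mu\in\mathbb C$,

$$\mathbb E\big[\log^+|1-\mu\tau|^{-1};\ 1/2\le\tau\le2\big]\le C\log n.$$

Integrate over $|\zeta'|\le4$ and change variables. On the event $1/2\le\tau\le2$, the integral in the statement has expectation $O(n^{-1}\log n)$. $\square$

The last lemma uses dimension counting as in [16]. It also uses the following consequence of Sussmann's theorem [17]. Suppose that $\sum_{i\le M}c_i\tanh(v_i\cdot x+\beta_i)$ has nonzero $c_i$ and linearly independent $v_i$. Then every other representation of this function with $M$ terms arises by permuting terms and reversing signs.

**Lemma 16** *If $Q>P$ and $N>M$, then almost surely the zeros of $E$ are the copies of $w^*$.*

**Proof.** Let $\mathcal W$ be the open set of weights whose input and output weights do not agree with those of any copy of $w^*$. For $w\in\mathcal W$ and any past, $e_t$ is a nonzero analytic function of $x(t)$, by Sussmann's theorem.

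Suppose that the weights in $\mathcal W$ which fit the targets before time $t$ lie in countably many connected analytic submanifolds of $\mathcal W$ of dimension at most $j$. Choose one point on each. Almost surely $e_t\ne0$ at all these points. The zeros of $e_t$ on the submanifolds are then covered by countably many connected analytic submanifolds of dimension at most $j-1$. After $P+1$ steps nothing remains.

Up to copies, the other weights have the teacher's input and output weights and a recurrent matrix $V\ne V_R$. They form a manifold of dimension $M^2$. For such a weight and any past, $e_{t+1}$ is a nonzero function of $(x(t),x(t+1))$. Otherwise the recurrent inputs at time $t+1$ would agree, that is,

$$VG(U\xi(t)+f)=V_RG(U\xi(t)+f')\quad\text{for all }\xi(t),$$

with fixed vectors $f,f'$. Letting $U\xi(t)$ tend to infinity in each orthant would give $V=V_R$. So every two steps lower the dimension, and $2M^2+2\le Q$ steps leave nothing. $\square$

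**Proof to Theorem 4.** Take $\alpha_0$ from Lemma 13, which also gives the final assertion. Conclusion (a) is Lemma 16.

Passing to a copy of $w^*$ only conjugates $B$ by an orthogonal matrix, so it suffices to prove (b) for $\mathbf A$. Suppose that (b) fails for every $c>0$. By a diagonal choice, we find a sequence of dimensions and realizations with the following properties:

- all but $o(n)$ eigenvalues of $\mathbf A$ have real part at least $-o(1)$;
- the norm bounds and (15) hold;
- the quantities in Lemma 14, for every $k$, and in Lemma 15 tend to zero.

Along a subsequence, the eigenvalue counting measures of $\mathbf A$ and $\tilde A$, divided by $n$, converge to compactly supported measures $\mu$ and $\tilde\mu$ of mass $M$. The first is supported in $\operatorname{Re}\lambda\ge0$ and the second in $[0,\infty)$.

By Lemma 14, $\int\lambda^kd\mu=\int\lambda^kd\tilde\mu$ for all $k$. Hence

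$$\int\log(\zeta+\lambda)\,d\mu(\lambda)=\int\log(\zeta+\lambda)\,d\tilde\mu(\lambda)\tag{17}$$

for large $\zeta>0$. Both sides are analytic in $\operatorname{Re}\zeta>0$, so (17) holds for all $\zeta>0$.

Put $\zeta_1=\zeta_0/\beta$ and let $0<r<1$. The function $\phi_A$ is subharmonic, so $\phi_A(0)$ is at most its mean over $|\zeta|\le r$. By Lemma 15,

$$\limsup\phi_A(0)\le\int\log(r+|\lambda|)\,d\mu\le\int\log|\zeta_1+\lambda|\,d\mu+Mr/\zeta_1 .$$

The second inequality uses $|\zeta_1+\lambda|\ge\max(\zeta_1,|\lambda|)$ for $\operatorname{Re}\lambda\ge0$. Let $r\to0$ and apply (17) to obtain

$$\limsup\phi_A(0)\le\lim\phi_{\tilde A}(\zeta_1).$$

On the other hand, $\zeta_1B_0^{-1}\preceq\zeta_0I$, so (15) gives

$$\phi_A(0)\ge\tfrac1n\log\det B_0+\tilde\ell_Q(\zeta_0)+\kappa_0\ge\phi_{\tilde A}(\zeta_1)+\kappa_0 .$$

This contradiction proves (b).

For (c) we argue as in [7]. Let $\Phi(w)=w-\eta Bp(w)$. By (b), at each zero of $E$ the matrix $\Phi'$ has an eigenvalue of modulus greater than one. Apart from finitely many $\eta$, it is also invertible at each zero. The center-stable manifold theorem [15, Theorem III.7] then gives a neighborhood of each zero such that the points whose forward orbits stay in it lie on a $C^1$ manifold of positive codimension.

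The function $\det\Phi'$ is analytic and not identically zero, so preimages of null sets under $\Phi$ are null. Hence almost no orbit converges to a zero of $E$. Suppose that an orbit is bounded and $E(w^k)\to0$. Then its increments tend to zero, and its limit points lie in the finite set of zeros. It therefore converges to one of them. This proves (c).

For (d), take a closed ball $\mathcal U$ about $w^*$ that contains no other zero. Take a smaller concentric open ball $\mathcal U'$, inside the neighborhood above, with $\Phi(\mathcal U')\subset\mathcal U$. Almost every orbit that starts in $\mathcal U'$ leaves it. At the first exit its error is at least $\delta=\min_{\mathcal U\setminus\mathcal U'}E>0$. Note that the increase takes place while the weights are still in $\mathcal U$. $\square$

**Proof to Theorem 6.** A superscript $0$ marks quantities computed with $V_R=0$. Put $\Lambda=\operatorname{diag}(\|b_t^0\|)$ and let $\gamma\le1/2$. The constants below do not depend on $V_R$.

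We have $\|s(t)-s^0(t)\|\le\sqrt M\gamma$ and $|(\log g')'|\le2$. Hence $\|b_t-b_t^0\|\le C\gamma\|b_t^0\|$ and $\|a_{tr}\|\le C\gamma^{t-r}\|b_t^0\|$. Row $t$ of $\sqrt n\,\Lambda^{-1}(J_c-J_c^0)$, or of its approximated version, has norm at most

$$C\gamma\Big(\|b_t^0\|^{-1}+\sum_{r\le t}2^{r-t}(1+\|\xi(r)\|)\Big).$$

Since $\mathbb E\|b_t^0\|^{-2}<\infty$, the law of large numbers and (6) give w.h.p.

$$\|\Lambda^{-1}(\mathbf J-\mathbf J^0)\|+\|\Lambda^{-1}(\tilde{\mathbf J}-\mathbf J^0)\|\le C\gamma,\qquad\|\Lambda^{-1}\mathbf J^0\|\le C.\tag{18}$$

*The case $\alpha<1$.* Lemma 9 gives $\mathbf J^0\mathbf J^{0T}\succeq c\Lambda^2$. By (18), $\mathbf J\tilde{\mathbf J}^T$ has positive definite symmetric part when $\gamma$ is small. This persists for weights near $w^*$, where $\nabla E\cdot p=n\,e^T\mathbf J(w)\tilde{\mathbf J}(w)^Te$.

*The case $\alpha>1$.* We claim that $\mathbf J^{0T}\mathbf J^0\succeq cI$ w.h.p.

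For $t\ge2$, a linear relation among the entries of row $t$ of $J_c^0$ would have the form

$$f\cdot G(s)+\sum_iw_{0i}g'(s_i)(Z_1s+Z_2y)_i=0\qquad\text{for all }s\in\mathbb R^M,\ y\in(-1,1)^M.$$

Letting $s$ tend to infinity along the diagonal of each orthant gives $f=0$. Next fix $s_i$ and let the other coordinates tend to infinity along rays with nonzero components. This shows that the $i$-th rows of $Z_1$ and $Z_2$ vanish. The rows of $J_c^0$ with $t\geq2$ are stationary and 1-dependent, so the law of large numbers gives $J_c^{0T}J_c^0\succeq cI$ w.h.p.

Write a unit vector of $\mathbb R^P$ as $(\Theta,v)$, with $\Theta\in\mathbb R^{M\times n}$ and $v\in\mathbb R^m$. If $\|\Theta\|_F\le\sigma$ for a small fixed $\sigma$, its image under $\mathbf J^0$ is therefore bounded away from zero. Otherwise, given the $\xi(t)$, the entries of the image are independent Gaussians with variances at least $\sigma^2(\nu\cdot b_t^0)^2/(Mn)$. Here $\nu$ is a top left singular vector of $\Theta$.

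Fix $\alpha'\in(1,\alpha)$. By Lemma 8, (10) and a finite net, w.h.p. every unit vector $\nu$ satisfies $|\nu\cdot b_t^0|\ge c$ for at least $\alpha'P$ times $t$. The image thus has norm at most $2\epsilon$ with conditional probability at most $(C\epsilon)^{\alpha'P}$. A union bound over a net of size $(C/\epsilon)^P$ proves the claim.

By (18), $\mathbf J^T\mathbf J\,\tilde{\mathbf J}^T\mathbf J=(\mathbf J^{0T}\mathbf J^0)^2+O(\gamma)$ has positive definite symmetric part for small $\gamma$. Hence $\nabla E\cdot p\ge c\|w-w^*\|^2$ near $w^*$. In particular, $w^*$ is an isolated zero of $E$.

In both cases, on a ball about $w^*$ and with constants that now depend on the sample,

$$\nabla E\cdot p\ge2cE,\qquad\|p\|^2\le CE .$$

Taylor's formula gives $E(w-\eta p)\le(1-2c\eta+C\eta^2)E(w)\le(1-c\eta)E(w)$ for small $\eta$. The total length of the orbit is then at most $C\sqrt{E(w^0)}$. An orbit that starts close enough to $w^*$ therefore stays in the ball, and (a) and (b) follow. $\square$

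**Proof to Proposition 7.** Let $\mathbf J$ and $\tilde{\mathbf J}$ now be the unscaled Jacobians with respect to $W_1$, and write $V_R=kw_0^T$. By (2), for every direction $v$ and every $t\ge2$,

$$(\tilde{\mathbf J}v)_t=(\mathbf Jv)_t-\frac{b_t\cdot k}{h_{t-1}}(\mathbf Jv)_{t-1},$$

while $(\tilde{\mathbf J}v)_1=(\mathbf Jv)_1$. The coefficient has modulus at most $\|w_0\|\|k\|/g'(\|w_0\|_1)<1$. Thus $v^T\tilde{\mathbf J}^T\mathbf Jv\ge0$ for every $v$. The matrix $Bp'(w^*)$ is similar to $B^{1/2}\tilde{\mathbf J}^T\mathbf JB^{1/2}$, whose symmetric part is positive semidefinite. Its eigenvalues therefore have nonnegative real parts. $\square$
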